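# The Number of Candidates for the K Best Solutions of the Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The best solution of the separable convex resource allocation problem is determined by the order of the marginal costs. The K best solutions are not, and we ask how many solutions can be among them when only this order is known. The number is at most $K\cdot2^{O(\sqrt{\log K}(\log\log K)^2)}$, independently of the number $n$ of variables and of the amount of resource. For some orders it is at least $K\cdot2^{\Omega(\sqrt{\log K})}$. Given the best solution, a list of $K^{1+o(1)}$ solutions containing all these candidates is constructed in $O(n)+K^{1+o(1)}$ time, using only comparisons of marginal costs. For fixed $n\ge2$ the largest possible number of candidates is $\Theta(K\log^{n-2}K)$.

**KEY WORDS AND PHRASES:** resource allocation problem, K best solutions, ordinal information, Gale order

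## 1. Introduction

The resource allocation problem asks how $N$ units should be divided among $n$ activities:

$$P:\quad\text{minimize } z(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to }\sum_{i=1}^n x_i=N,\quad x_i\in\{0,1,\dots,b_i\}.\tag{1.1}$$

Here the $f_i$ are convex, and $N$ and the $b_i$ are positive integers with $N<\sum b_i$. Taking $b_i=N$ removes the upper bounds. Call a pair $(i,k)$ with $1\le k\le b_i$ an *item*, and call $f_i(k)-f_i(k-1)$ its *increment*. The $N$ items with the smallest increments form an optimal solution $x^1$. The incremental method [5] and the selection algorithms [7, 9] find them by comparing increments, and use the costs in no other way.

Katoh, Ibaraki, and Mine [10], building on Lawler [11], compute the K best solutions in $O(K\log K+K\sqrt{n\log n})$ time beyond the time needed for $x^1$. Later methods for K best problems use heap selection [6, 9]; see the survey [4]. These methods need the numerical costs. The need is first visible in formula (3.6) of [10], where the order of the increments narrows the second best solution to two possibilities and two differences of increments decide between them. We ask how this ambiguity grows with $K$.

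An *increment order* is a linear order $\prec$ on the items in which $(i,k)\prec(i,k+1)$. Given such an order, we make two definitions.

(1) An objective *agrees* with $\prec$ if its increments increase strictly along $\prec$.

(2) A feasible solution $y$ is a *K-candidate* if, for some objective agreeing with $\prec$, fewer than $K$ feasible solutions are strictly better than $y$.

Let $C(K)$ be the supremum of the number of K-candidates over all $n$, $N$, $b$, and $\prec$. Logarithms are to base 2. We prove that

$$K\cdot2^{\Omega(\sqrt{\log K})}\le C(K)\le K\cdot2^{O(\sqrt{\log K}\,(\log\log K)^2)}.\tag{1.2}$$

In particular $C(K)=K\cdot 2^{(\log K)^{1/2+o(1)}}$. One list of almost linear length thus contains the K best solutions of every agreeing objective, while linear length is not always enough. We also construct such a list in almost linear time. Whether the factor $(\log\log K)^2$ can be removed is left open.

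The purpose of the K best solutions in [10] is to find one that satisfies side constraints omitted from the model. By (1.2) this screening can be done once for all agreeing objectives, at the price of a factor $K^{o(1)}$.

The closest earlier work concerns linear objectives. Castillo et al. [2] study the possible sequences of best $N$-subsets and $N$-multisets of a sorted ground set by means of the Gale order [8]. They show that the associated polytopes stabilize as $n$ and $N$ grow, and they compute the cases of length at most 13. Sanyal et al. [14] search an input-independent graph for the K smallest subset sums, but the numerical weights guide the search. In decoding, lists of error patterns are prepared from the ranking of bit reliabilities alone [3, 15]. We know of no earlier almost linear bound on the number of candidates even in these special cases. Our proof uses two standard ideas, the geometric discretization of monotone functions (as in Birgé [1]) and randomized rounding [13]. The count behind the lower bound is a crude form of Oppenheim's count of unordered factorizations [12].

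Section 2 replaces the objectives by a partial order. Section 3 describes a covering of the candidates by few sets, and Section 4 bounds the size of each set. Section 5 turns the covering into an algorithm. Section 6 proves the lower bound and treats special cases.

## 2. Definitions and Basic Properties

For a nonnegative vector $w$, let $|w|$ be the sum of its entries and $\operatorname{supp}w$ its support. The positive part of a vector is written $(\cdot)_+$.

The first $N$ items of $\prec$ form $x^1$. List the remaining items in increasing order to obtain the *upper sequence*. List the first $N$ items in decreasing order to obtain the *lower sequence*. The following notation applies to either side, and we add a superscript $+$ or $-$ only when necessary.

- The length of the sequence is $\ell$.
- For $0\le s\le\ell$, $c_i(s)$ is the number of items of variable $i$ among the first $s$ items, and $\nu(s)$ is the number of $i$ with $c_i(s)>0$.
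- The *entry number* $\rho(i)$ is $j$ if $i$ is the $j$th distinct variable to appear.

A feasible solution is written uniquely as $x=x^1+u-v$, where $u$ and $v$ are nonnegative integer vectors with disjoint supports and

$$|u|=|v|,\qquad u\le c^+(\ell^+),\qquad v\le c^-(\ell^-).$$

We identify $x$ with $(u,v)$. It *uses* the first $u_i$ upper items and the first $v_i$ lower items of variable $i$. The numbers of items that it uses after position $s$ are

$$\phi_x^+(s)=|(u-c^+(s))_+|,\qquad \phi_x^-(s)=|(v-c^-(s))_+|.$$

These functions are nonincreasing and determine $x$. Write $x\sqsubseteq y$ if $\phi_x\le\phi_y$ on both sides, and let $D(y)$ be the number of solutions $x\sqsubseteq y$. When all $b_i=1$, this is the Gale order.

**LEMMA 2.1.** *Every K-candidate $y$ satisfies $D(y)\le K$.*

PROOF. Take an agreeing objective, and let $\lambda$ lie strictly between the $N$th and $(N+1)$st increments. On each side let $\omega_s$ be the distance from $\lambda$ to the increment of the $s$th item, and let $\omega_0=0$. Then $\omega_s$ is strictly increasing. Since $|u|=|v|$, the difference $z(x)-z(x^1)$ is the sum of the $\omega_s$ over the items used. Hence

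$$z(x)-z(x^1)=\sum_{\pm}\sum_{s=0}^{\ell^\pm-1}(\omega^\pm_{s+1}-\omega^\pm_s)\,\phi_x^\pm(s).\tag{2.1}$$

So every $x\sqsubseteq y$ other than $y$ is strictly better than $y$. □

The rest of the upper bound concerns only the two sequences, and is valid for any two finite sequences of variable names.

**LEMMA 2.2.** *Let $x=(u,v)$ and $D(x)\le2^m$, where $m\ge2$ is an integer. The following statements hold on the upper side, and symmetrically on the lower side.*

(1) $\prod_i(u_i+1)\le D(x)$. *In particular $u$ has at most $\log D(x)\le m$ nonzero entries.*

(2) *If $\nu(s)\ge2m+1$, then $\phi_x(s)\le m$.*

(3) $\sum_{i\in\operatorname{supp}u}\log(1+\rho(i))=O(m\log m)$.

(4) *If $u_i>0$, then $\rho(i)\le2D(x)$.*

PROOF. Call a nonnegative integer vector $u'$ *admissible* if its support avoids $\operatorname{supp}v$ and $|(u'-c(s))_+|\le\phi_x(s)$ for all $s$. Then $|u'|\le|v|$, and any $0\le v'\le v$ with $|v'|=|u'|$ gives a solution $(u',v')\sqsubseteq x$. So there are at most $D(x)$ admissible vectors.

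(1) Every $u'$ with $0\le u'\le u$ is admissible.

(2) At least $m+1$ variables outside $\operatorname{supp}v$ appear by position $s$. If $\phi_x(s)\ge m+1$, all $2^{m+1}$ zero-one vectors on $m+1$ such variables are admissible, a contradiction.

(3) Let $I$ consist of the $i\in\operatorname{supp}u$ with $\rho(i)>4m$. For each $i\in I$ in turn, choose a new variable outside $\operatorname{supp}v$ with entry number at most $\rho(i)$. There are at least $\rho(i)-2m\ge\rho(i)/2$ choices. The indicator vector of the chosen set is admissible and arises at most $m!$ times. Hence $\prod_{i\in I}\rho(i)\le4^m\,m!$. The other variables contribute $O(m\log m)$.

(4) The unit vector of any $j\notin\operatorname{supp}v$ with $\rho(j)\le\rho(i)$ is admissible. Hence $\rho(i)\le D(x)+\log D(x)$. □

A set of solutions is an *ideal* if it is closed downward under $\sqsubseteq$.

**LEMMA 2.3.** *If an ideal has fewer than $2^m$ members with $D(x)\le2^m$, then it has no other members.*

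PROOF. Otherwise it has more than $2^m$ members. The first $2^m$ of them in a linear extension of $\sqsubseteq$ all satisfy $D(x)\le2^m$. □

## 3. The Outline of the Covering

We shall round the values of $\phi_y$ upward and retain them only at a few positions. The rounded constraints define an ideal containing $y$. Few different ideals arise in this way, and each will be shown to have not many more than $K$ members.

Since the set $\{y:D(y)\le K\}$ grows with $K$, we may assume that $K$ exceeds a suitable absolute constant. Let $m$ be the least perfect square with $m\ge2\log K$, and put

$$\varepsilon=1/\sqrt m,\qquad W_0=\lceil\sqrt m\log m\rceil,\qquad\Lambda=\sqrt m\log^2m.$$

Call $x$ *tame* if $D(x)\le2^m$. Note that $2^m\ge K^2$ and $2^{O(\Lambda)}=K^{o(1)}$.

First we *trim* the sequences. On each side, keep only the variables with entry number at most $2K$, and only the first $K$ items of each. By Lemma 2.2(1) and (4), every $y$ with $D(y)\le K$ survives. The relation $\sqsubseteq$ between surviving solutions is unchanged, so $D$ can only decrease. It therefore suffices to work with the trimmed sequences, in which $c_i(\ell)\le K$ and $\nu(\ell)\le2K$.

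Next we choose a grid of values. Put $\gamma_0=W_0$. While $\gamma_j<K$, let $\gamma_{j+1}$ be the largest integer $\gamma\le K$ with $\gamma^{1-\varepsilon}\le\gamma_j+1$. Let

$$\Gamma=\{0,1,\dots,W_0\}\cup\{\gamma_1,\gamma_2,\dots\}.$$

Every step but the last multiplies $\log(\gamma_j+1)$ by at least $1/(1-\varepsilon)$, so $|\Gamma|=O(\sqrt m\log m)$. For an integer $0\le a\le K$, let $\overline a$ be the least element of $\Gamma$ that is at least $a$. Then

$$\overline a^{\,1-\varepsilon}\le a,\qquad\min(\overline a,W_0)\le a.\tag{3.1}$$

Finally we choose positions. On each side, divide $\{0,\dots,\ell\}$ into *blocks*, the maximal intervals on which the vector $(\overline{c_i(s)})_i$ is constant. Let $T$ be the set of last positions of the blocks. If $t$ ends the block of $s$, then $c_i(t)\le\overline{c_i(s)}$, and so

$$c_i(t)^{1-\varepsilon}\le c_i(s),\qquad\text{and}\qquad c_i(t)=c_i(s)\ \text{ if }c_i(s)\le W_0.\tag{3.2}$$

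Let $p_j$ be the last position $s$ with $\nu(s)\le j$. It belongs to $T$. Define a subset $R$ of $T$ by

$$J=\{\lfloor(1+m^{-2})^k\rfloor:k=0,1,\dots\},\qquad R=\{t\in T:\nu(t)\le3m^4\}\cup\{p_j:j\in J\}.$$

A position $t<\ell$ lies in $T$ exactly when item $t+1$ is the $(\gamma+1)$st item of its variable on that side for some $\gamma\in\Gamma$. So the first part of $R$ has at most $(3m^4+1)|\Gamma|+1$ elements. The second part has $O(m^3)$ elements, because $\nu(\ell)\le2K$. Thus $|R|=O(m^5)$.

For $y$ with $D(y)\le K$, Lemma 2.2(1) gives $\phi_y<K$. For sets $U^+$ and $U^-$ of positions we may therefore define

$$S_y(U^+,U^-)=\{x:\ \phi^\pm_x(t)\le\overline{\phi^\pm_y(t)}\ \text{ for all }t\in U^\pm,\text{ on both sides}\}.$$

This is an ideal containing $y$.

**LEMMA 3.1.** *There are $2^{O(\Lambda)}$ pairs of nonincreasing maps $R^+\to\Gamma$, $R^-\to\Gamma$. Hence there are $2^{O(\Lambda)}$ different ideals $S_y(R^+,R^-)$.*

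PROOF. A nonincreasing map is determined by how often it takes each value. So each side admits at most $(|R|+1)^{|\Gamma|}=2^{O(\Lambda)}$ maps. □

## 4. The Size of the Covering Ideals

Fix $y$ with $D(y)\le K$. We first bound $|S_y(T^+,T^-)|$ and then pass from $T$ to $R$.

### 4.1 Contraction of Solutions

The idea is to undo the rounding by raising every coordinate to the power $1-\varepsilon$. This loses little information, because the coordinates of a tame solution have only $O(m)$ binary digits in total. The result must be made integral and must again satisfy $|u|=|v|$.

**LEMMA 4.1.** $|S_y(T^+,T^-)|\le K\cdot2^{O(\Lambda)}$.

PROOF. The claimed bound is less than $2^m$. By Lemma 2.3 it suffices to count the tame members $x=(u,v)$.

Suppose first that $|u|\le W_0$. If $t$ ends the block of $s$, then (3.2) and (3.1) give

$$\phi_x(s)=\phi_x(t)\le\min(W_0,\overline{\phi_y(s)})\le\phi_y(s)$$

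on either side. So $x\sqsubseteq y$, and there are at most $K$ such $x$. Let $X$ be the set of tame members with $|u|>W_0$.

*Step 1: Two random contractions.* Put $\delta=\varepsilon\ln m$ and $\kappa=e^{-\delta}=m^{-\varepsilon}$. Let the $\xi_i$ be independent and uniform in $[0,1)$. For $a\in\{2,5\}$ define

$$g_a(h)=\kappa^ah^{1-\varepsilon},\qquad G_{a,i}(h)=\lfloor g_a(h)+\xi_i\rfloor.$$

The function $g_a$ is increasing, concave, and subadditive, and $G_{a,i}(h)$ has mean $g_a(h)$. For a nonnegative integer vector $w$, write $G_a(w)=(G_{a,i}(w_i))_i$. Then $0\le G_5(w)\le G_2(w)\le w$.

Fix $x\in X$ and put $h_i=u_i+v_i$. For $h_i>0$, let $\eta_{a,i}$ be the number of integers $0\le h<h_i$ with $G_{a,i}(h)=G_{a,i}(h_i)$, and take $\rho(i)$ on the side on which $x$ uses $i$. We claim that, for suitable bounds $B=O(\sqrt m\log m)$ and $B'=O(\Lambda)$ independent of $x$, the following hold together with probability at least $1/2$.

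(a) For $a\in\{2,5\}$ and every vector $w$ of the form $(u-c^+(t))_+$ or $(v-c^-(t))_+$ with $W=|w|>W_0$,
$$\kappa^{a+1}W^{1-\varepsilon}\le|G_a(w)|\le\kappa^{a-2}W^{1-\varepsilon}.$$

(b) $\sum_a\sum_{i:h_i>0}\log(1+\eta_{a,i})\le B$.

(c) The sum of $\log(1+\rho(i))$ over all $i$ with $h_i>0$ and $G_{5,i}(h_i)=0$ is at most $B'$.

Consider (a). Since $w$ has at most $m$ nonzero entries,

$$W^{1-\varepsilon}\le\sum_i w_i^{1-\varepsilon}\le m^\varepsilon W^{1-\varepsilon}.$$

So the mean of $|G_a(w)|$ lies between $\kappa^aW^{1-\varepsilon}$ and $\kappa^{a-1}W^{1-\varepsilon}$. For large $m$ and $0\le j\le5$ we have $\kappa^j-\kappa^{j+1}\ge\delta/2$. A failure of (a) therefore requires a deviation from the mean of more than $\delta W^{1-\varepsilon}/2$. This is impossible if $W>m^2$, since the deviation is at most $m$.

If $W_0<W\le m^2$, the required deviation is at least $\Delta=\delta W/4$. Moreover $g_a(w_i)\ge\kappa^7w_i$, so

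$$\operatorname{Var}G_{a,i}(w_i)\le\lceil g_a(w_i)\rceil-g_a(w_i)\le w_i-g_a(w_i)\le7\delta w_i.$$

The terms are independent and each is within 1 of its mean. Bernstein's inequality bounds the probability of failure by

$$2\exp\left(-\frac{\Delta^2}{14\delta W+2\Delta/3}\right)\le e^{-\Omega(\log^2m)}.$$

On each side the vectors $w$ decrease with $t$, so at most $m^2$ different ones have $W_0<W\le m^2$. Thus (a) fails with probability $o(1)$.

For (b), let $\sigma=g_a'(h_i)=\kappa^a(1-\varepsilon)h_i^{-\varepsilon}<1$. Concavity gives $g_a(h_i)-g_a(h_i-j)\ge j\sigma$. Hence $G_{a,i}(h_i-j)=G_{a,i}(h_i)$ has probability at most $(1-j\sigma)_+\le(1-\sigma)^j$. Summing over $j$ gives $\mathbb E(1+\eta_{a,i})\le1/\sigma$. By Jensen's inequality,

$$\mathbb E\log(1+\eta_{a,i})\le O(\varepsilon\log m)+\varepsilon\log h_i.$$

By Lemma 2.2(1), the sum in (b) has mean $O(\varepsilon m\log m)=O(\sqrt m\log m)$.

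For (c), if $h_i>0$ then $G_{5,i}(h_i)=0$ has probability at most $1-\kappa^5\le5\delta$. By Lemma 2.2(3), the sum in (c) has mean $O(\delta m\log m)=O(\Lambda)$.

Take $B$ and $B'$ to be eight times these bounds on the means. Markov's inequality proves the claim. By averaging, we may now fix $\xi$ so that (a)–(c) hold for at least half of the members of $X$. It remains to count those members.

*Step 2: Restoring the resource constraint.* Let $x$ satisfy (a)–(c). Assume $|G_2(u)|\ge|G_2(v)|$, and otherwise interchange the sides. Applying (a) with $t=0$ gives

$$|G_5(u)|\le\kappa^3|u|^{1-\varepsilon}\le|G_2(v)|.$$

Put $v'=G_2(v)$. Lower $G_2(u)$ toward $G_5(u)$ one unit at a time, finishing each coordinate before starting the next, and stop when the sum is $|v'|$. The resulting vector $u'$ satisfies $G_5(u)\le u'\le G_2(u)$. For some $i_0\in\operatorname{supp}u$ it also satisfies

$$u_i'=G_{5,i}(u_i)\quad(i<i_0),\qquad u_i'=G_{2,i}(u_i)\quad(i>i_0).\tag{4.1}$$

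Since $u'\le u$, $v'\le v$, and $|u'|=|v'|$, the pair $x'=(u',v')$ is a solution.

*Step 3: $x'\sqsubseteq y$.* Let $t$ end the block of an upper position $s$. Put $w=(u-c(t))_+$ and $W=|w|$. Subadditivity and (3.2) give

$$g_2(u_i)\le g_2(c_i(t))+g_2(w_i)\le c_i(s)+g_2(w_i).$$

Hence $u_i'\le c_i(s)+G_{2,i}(w_i)$, and so $\phi_{x'}(s)\le|G_2(w)|$. Also

$$W=\phi_x(t)\le\overline{\phi_y(t)}\le\overline{\phi_y(s)}.$$

If $W\le W_0$, then $|G_2(w)|\le W\le\phi_y(s)$ by (3.1). Otherwise $|G_2(w)|\le W^{1-\varepsilon}\le\phi_y(s)$ by (a) and (3.1). The same argument applies to the lower side.

*Step 4: Recovering $x$.* Record the following data.

- The solution $x'$, which has at most $K$ possibilities by Step 3.
- On each side, the set of entry numbers of the variables used by $x$ but not by $x'$. Together with $x'$, these sets give both supports of $x$.
- The side chosen in Step 2 and the index $i_0$. Given the supports, there are at most $2m$ possibilities.
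- For each $i\ne i_0$ in the supports, the number $\eta_{a,i}$, where $a$ is given by (4.1) on the chosen side and is 2 on the other.

Since $G_{a,i}$ is nondecreasing, $G_{a,i}(h_i)$ and $\eta_{a,i}$ determine $h_i$. The equation $|u|=|v|$ then determines $h_{i_0}$. So the data determine $x$.

A variable used by $x$ but not by $x'$ has $G_{5,i}(h_i)=0$. By (c), each recorded set therefore satisfies $\prod(1+\rho)\le2^{B'}$. Weighting a set by $\prod(1+\rho)^{-2}$ shows that the number of such sets is at most

$$4^{B'}\prod_{k\ge2}(1+k^{-2})=2^{O(\Lambda)}.$$

By (b), the recorded sequence of at most $2m$ numbers satisfies $\prod(1+\eta)\le2^B$. Weighting it by $\prod(1+\eta)^{-\log m}$ shows that the number of such sequences of a given length is at most

$$m^B\Big(\sum_{k\ge1}k^{-\log m}\Big)^{2m}=m^B(1+O(1/m))^{2m}=2^{O(\Lambda)}.$$

Thus $|X|\le K\cdot2^{O(\Lambda)}$. □

### 4.2 Reduction of the Number of Positions

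The sets $T$ and $R$ differ only after many variables have appeared. By Lemma 2.2(2) few items are used there, and their placements can be counted by a volume.

**LEMMA 4.2.** *Let $U$ be a set of lower positions with $|S_y(T^+,U)|\le K^{3/2}$. Then $|S_y(R^+,U)|=O(|S_y(T^+,U)|)$. The same holds with the sides interchanged.*

PROOF. By Lemma 2.3 it again suffices to count tame members. Write $\psi(t)=\overline{\phi_y^+(t)}$.

For $j\ge m^3$ we have either $p_j=\ell$ or $\nu(p_j)=j$. In both cases $\psi(p_j)\le m^{1/(1-\varepsilon)}\le2m$, by Lemma 2.2(2) and (3.1). Since $\psi$ is nonincreasing, two consecutive numbers among $j=m^3,2m^3,\dots,(2m+2)m^3$ give the same value. Choose $j_0\le3m^4$ with

$$q_0:=\psi(p_{j_0})=\psi(p_{j_0+m^3})\le2m,$$

and put $p=p_{j_0}$. The sets $T$ and $R$ coincide up to $p$ and both contain $p$. For $1\le k\le q_0$, let $\alpha_k$ be the least positive integer with $\psi(p_{j_0+\alpha_k})<k$. Then

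$$\alpha_1\ge\dots\ge\alpha_{q_0}>m^3.$$

Put two solutions in the same *group* if they have the same $v$ and use the same upper items up to position $p$. The members of a group use the same number $q$ of upper items after $p$. They have the same $\phi^-$, and the same $\phi^+(t)$ for $t\le p$.

Fix a group containing a tame member of $S_y(R^+,U)$. Then $q\le q_0$, and $v$ has at most $m$ nonzero entries. If $q=0$, the group has one member, and it lies in $S_y(T^+,U)$. Assume $q\ge1$.

For a real vector $\beta=(\beta_1,\dots,\beta_q)$, let $A(\beta)$ be the number of integer sequences $a_1>\dots>a_q\ge1$ with $a_k\le\beta_k$. Let $V(\beta)$ be the volume of the set of real points $\tau_1\ge\dots\ge\tau_q>0$ with $\tau_k\le\beta_k$. The function $V$ is monotone and homogeneous of degree $q$. With scalars subtracted coordinatewise,

$$V(\beta-q)\le A(\beta)\le V(\beta).\tag{4.2}$$

The first inequality follows from the map $a_k=\lceil\tau_k\rceil+q-k$, whose fibers have volume at most 1. The second follows from the disjoint cubes $\prod_k(a_k-1,a_k]$. Write $\alpha=(\alpha_1,\dots,\alpha_q)$.

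*Members of $S_y(T^+,U)$ in the group.* List, in order of entry, the variables outside $\operatorname{supp}v$ with entry number greater than $j_0$. Given a sequence counted by $A(\alpha-m-1)$, use after $p$ exactly the first items of the $a_1$th, …, $a_q$th variables on this list.

These variables exist: $\psi(p_{j_0+\alpha_k-1})\ge k>0$ implies $\nu(\ell)\ge j_0+\alpha_k$, and at most $m$ variables were skipped. The $a_k$th has entry number at most $j_0+\alpha_k-1$. If $k\ge1$ of the chosen items lie after a position $t\ge p$, then $t<p_{j_0+\alpha_k-1}$, and so $\psi(t)\ge k$. The solution obtained thus lies in $S_y(T^+,U)$. By (4.2), the number of these solutions is at least

$$V(\alpha-4m)\ge(1-4/m^2)^q\,V(\alpha).\tag{4.3}$$

*Tame members of $S_y(R^+,U)$ in the group.* Label the $q$ items that such a member uses after $p$. If an item is the first upper item of its variable $i$, give it the label $2m^2+\rho(i)-j_0$, which exceeds $2m^2$. Describe any other item by the place of its variable within $\operatorname{supp}u$ and by its own place among that variable's used items after $p$. There are at most $m\cdot2m$ such pairs, and we encode them by the labels $1,\dots,2m^2$.

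The labels are distinct, and their set determines the solution within its group. Indeed, the large labels complete $\operatorname{supp}u$, and the small labels then identify the remaining items.

For each $k\le q$ there is a $j\in J$ with

$$j_0+\alpha_k\le j\le(1+m^{-2})(j_0+\alpha_k)\le j_0+(1+4/m)\alpha_k.$$

Since $p_j\in R$ and $\psi(p_j)<k$, fewer than $k$ used items lie after $p_j$. Every other labeled item has a label at most $2m^2+j-j_0\le(1+6/m)\alpha_k$. So the $k$th largest label obeys this bound. By (4.2), the number of these members is at most

$$(1+6/m)^q\,V(\alpha).\tag{4.4}$$

As $q\le2m$, the ratio of (4.4) to (4.3) is $O(1)$. Summing over the groups proves the lemma. □

### 4.3 The Upper Bound

Apply Lemma 4.1, and then Lemma 4.2 once on each side. This gives a number $M=K\cdot2^{O(\Lambda)}<2^m$, depending only on $K$, such that

$$|S_y(R^+,R^-)|\le M\quad\text{whenever }D(y)\le K.\tag{4.5}$$

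Each such $y$ lies in its own ideal. Lemmas 2.1 and 3.1 now give the main result.

**THEOREM 4.3.** *For every $n$, $N$, $b$, and increment order, at most $K\cdot2^{O(\sqrt{\log K}(\log\log K)^2)}$ feasible solutions satisfy $D(y)\le K$. The implied constant is absolute. The same bound holds for $C(K)$.*

In particular, sorting the feasible solutions by $D$ gives one ranking whose first $K^{1+o(1)}$ places contain all K-candidates, for every $K$ at once.

If the increments are only nondecreasing along $\prec$, then (2.1) still shows that $x\sqsubseteq y$ implies $z(x)\le z(y)$. Breaking ties in $z$ by a linear extension of $\sqsubseteq$ gives a choice of K best solutions that all satisfy $D(y)\le K$.

## 5. Algorithm CAND

Assume that $x^1$ is given and that two items can be compared in constant time. A solution is stored by the nonzero entries of $u$ and $v$. For a pair $\psi=(\psi^+,\psi^-)$ of nonincreasing maps $R^\pm\to\Gamma$, let $S(\psi)$ be the ideal defined by $\phi_x^\pm\le\psi^\pm$ on $R^\pm$. A *successor* of $(u,v)$ is a solution obtained by adding 1 to one entry of $u$ and to one entry of $v$.

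```
   Procedure CAND(x^1, K);
   begin
1     on each side, select and sort the variables that survive trimming;
2     compute Γ, R^+ and R^-;  L ← ∅;
3     for each pair ψ do begin
4        Q ← {x^1};
5        while Q has an unscanned member x do
            scan x, adding its successors in S(ψ) to Q one at a time;
            abandon ψ as soon as |Q| > M or a new member uses
            more than m variables on one side;
6        if ψ was not abandoned then L ← L ∪ Q
      end;
7     output L
   end CAND;
```

**LEMMA 5.1.** *Lines 4–6 take $M\,m^{O(1)}$ time for each $\psi$. If $|S(\psi)|\le M$, they add all of $S(\psi)$ to $L$.*

PROOF. Every member of $S(\psi)$ other than $x^1$ is a successor of another member. A member using more than $m$ variables on one side forces $|S(\psi)|>2^m>M$, by Lemma 2.2(1). This proves the second statement.

The sequences are never written out. A position $t<\ell$ is represented by item $t+1$, and $c_i(t)$ is found by binary search. So a vector with $O(m)$ nonzero entries is tested against $\psi^+$ or $\psi^-$ in $m^{O(1)}$ time.

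Let $I^+$ be the set of $i\notin\operatorname{supp}v$ for which $u_i$ can be raised without violating an upper constraint. Define $I^-$ symmetrically. The successors in $S(\psi)$ correspond to the pairs $(i,j)\in I^+\times I^-$ with $i\ne j$. Apart from members of $\operatorname{supp}u$, the set $I^+$ is an initial segment, in order of entry, of the unused variables. The analogous statement holds for $I^-$.

Thus $O(m)$ tests decide whether both sets are nonempty. If they are, there are at least $\max(|I^+|,|I^-|)-1$ successors, and listing them takes $m^{O(1)}$ time per successor, plus $m^{O(1)}$. Each solution found is a successor of $O(m^2)$ others. Keeping $Q$ and $L$ in balanced search trees gives the time bound. □

**THEOREM 5.2.** *Given $x^1$ and constant-time comparisons of items, CAND outputs at most $K\cdot2^{O(\sqrt{\log K}(\log\log K)^2)}$ feasible solutions, including every $y$ with $D(y)\le K$ and hence every K-candidate. Each is output as its difference from $x^1$. The running time is $O(n)+K\cdot2^{O(\sqrt{\log K}(\log\log K)^2)}$.*

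PROOF. Line 1 takes $O(n+K\log K)$ time by linear-time selection. By the description of $R$ in Section 3, line 2 needs only to generate and sort $O(m^5)$ items. There are $2^{O(\Lambda)}$ pairs $\psi$ by Lemma 3.1, and each adds at most $M$ solutions. Lemma 5.1 and (4.5) complete the proof. □

## 6. Lower Bounds and Special Cases

**LEMMA 6.1.** *Let $r\ge1$ and $H=\lfloor\log K\rfloor-4r-\binom r2>0$. There is an increment order with $r+1$ variables and $b_i=N=K$ that has at least*

$$\frac{K}{2\cdot16^r}\left(\frac H{r^2}\right)^{r-1}\tag{6.1}$$

*K-candidates.*

PROOF. Number the variables $0,\dots,r$. Put all items of variable 0 first, then all items of variable 1, and so on. Let $y$ be feasible with $y_1>\dots>y_r\ge1$, and take $f_0=0$ and $f_i(x_i)=x_i/y_i$ for $i\ge1$.

If $z(x)\le z(y)=r$, then the cube $(x_1,\dots,x_r)+[0,1)^r$ lies in the simplex $\{\tau\ge0:\sum\tau_i/y_i\le2r\}$. So the number of such $x$ is at most

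$$\frac{(2r)^r}{r!}\prod_{i=1}^r y_i\le(2e)^r\prod_{i=1}^r y_i.\tag{6.2}$$

Add a sufficiently small positive multiple of $x_i^2$ to each $f_i$. The objective then agrees with the order, and solutions worse than $y$ remain worse. Hence $y$ is a K-candidate whenever (6.2) is at most $K$.

Let $E=\lfloor\log K\rfloor-4r$. Choose integers $a_1>\dots>a_r\ge0$ with sum $E$, and then choose $2^{a_i}\le y_i<2^{a_i+1}$. We have $\sum_{i\ge1}y_i<2^{E+2}\le N$, so these values extend to a feasible $y$. The bound (6.2) is at most $(4e)^r2^E\le K$.

Each sequence of exponents gives $2^E\ge K/(2\cdot16^r)$ solutions. The sequences correspond to the partitions of $H$ into at most $r$ parts, so their number is at least

$$\frac1{r!}\binom{H+r-1}{r-1}\ge\left(\frac H{r^2}\right)^{r-1}.\qquad\square$$

**THEOREM 6.2.** *For all sufficiently large $K$, $C(K)\ge K\cdot2^{\sqrt{\log K}/8-7}$.*

PROOF. Take $r=\lfloor\sqrt{\log K}/8\rfloor$. Then $H\ge(\log K)/2\ge32r^2$, and (6.1) is at least $K\cdot2^{r-6}$. □

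**THEOREM 6.3.** *For fixed $n\ge2$, the largest number of K-candidates over all $N$, $b$, and increment orders is $\Theta(K\log^{n-2}K)$.*

PROOF. The lower bound is Lemma 6.1 with $r=n-1$. For the upper bound, let $y=(u,v)$ satisfy $D(y)\le K$, and put $W=|u|$ and $h=u+v$. Only $O(1)$ solutions have $W<4n$, so assume $W\ge4n$. Choose $i_1$ and $j_1$ with $u_{i_1},v_{j_1}\ge W/n$.

Replace each $h_i$ with $i\ne i_1,j_1$ by any integer in $[0,h_i/(4n)]$. Replace $u_{i_1}$ by any integer in $[W/(4n),3W/(4n)]$. The value of $v_{j_1}$ that restores $|u|=|v|$ lies in $[0,W/n]$, so each choice gives a solution $x\sqsubseteq y$. Hence

$$\prod_{i\ne j_1}(h_i+1)\le(8n)^{n-1}K.$$

There are $O(K\log^{n-2}K)$ tuples of $n-1$ positive integers with product $O(K)$. Such a tuple, the signs, and $j_1$ determine $y$. □

The bounds (1.2) also hold for subset sums.

**COROLLARY 6.4.** *Count the subsets of $\{1,\dots,n\}$ that have fewer than $K$ strictly lighter subsets under some weights $0<w_1<\dots<w_n$. Their number obeys the upper bound in (1.2). It also obeys the lower bound if $n\ge K$.*

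PROOF. Take $b_i=1$ and $f_i(x_i)=w_ix_i$. Add a slack variable of cost zero with $b_0=N=n$, and put its items first. Formula (2.1) with $\lambda=0$ shows that each subset counted has $D(y)\le K$, so Theorem 4.3 applies.

For the lower bound, take $y_1,\dots,y_r$ as in Lemma 6.1. Divide an initial part of $\{1,\dots,n\}$ into consecutive intervals of lengths $y_r,\dots,y_1$, and let $Y$ consist of their last elements. Give weight $\ln(2y_i)$ to the elements of the interval of length $y_i$, and a very large weight to all later elements. The number of subsets no heavier than $Y$ is at most

$$e^{w(Y)}\prod_i\Big(1+\frac1{2y_i}\Big)^{y_i}\le(2e)^r\prod_iy_i\le K.$$

A small perturbation makes the weights strictly increasing. Different tuples $y$ give different sets $Y$, so the count in Theorem 6.2 applies. □

Finally, Theorem 4.3 does not extend to an arbitrary number of resource constraints. Let $n$ be even and $b_i=1$, impose $x_{2j-1}+x_{2j}=1$ for every $j$, and order the items by index. The cost differences within the pairs are then arbitrary positive numbers. Make them tiny on any chosen $\lfloor\log K\rfloor$ pairs and large on the others. The solution that takes the more expensive item in exactly the chosen pairs is among the K best. This gives at least $\binom{n/2}{\lfloor\log K\rfloor}$ candidates, which for $K\ge2$ is not bounded by any function of $K$.
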